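# THE MEMORY–ERROR TRADEOFF OF CAPPED ERROR FEEDBACK UNDER HEAVY TAILS AND CORRUPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clipping at a fixed threshold resists outliers but is biased. Error feedback returns the clipped mass, and the outliers with it. Can a cap $B$ on the stored residual control both effects under persistent noise? We study this for smooth nonconvex objectives, $n$ workers, and any bounded compressor that shortens every long input by a fixed amount $\rho$. Clipping, unscaled signs, and fixed finite codebooks surrounding the origin all qualify. We assume heterogeneity below $\rho$, noise with $p$th moment at most $\sigma^p$ for some $p\in(1,2]$, and adversarial corruptions at rate $\alpha$ with bounded bursts. The attainable average gradient norm is then $\sigma^p/B^{p-1}+\alpha B$, up to universal constants in both directions. This holds when the cap is a sufficient multiple of the compressor's size parameter and the error is small relative to the heterogeneity margin. For small $\epsilon$ above the corruption level, a tuned cap reaches accuracy $\epsilon$ with high probability in $O(n^{-1}\epsilon^{-(3p-2)/(p-1)})$ rounds. The leading term matches the lower bound for uncompressed methods and does not involve the compressor. Without the cap, error-feedback clipping at a fixed threshold and constant step size needs $\Omega(\epsilon^{-2p/(p-1)})$ rounds. The upper bound comes from a pathwise shadowing theorem, which replaces both relative contraction and projection geometry.

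## 1 INTRODUCTION

An optimizer with bounded messages must decide what to do with the part of a gradient that does not fit. Dropping it causes bias (Koloskova et al., 2023). Storing all of it lets one observation steer many later updates. Anonymous (2026) quantified the second effect and analyzed a cap on the stored residual. Their guarantees cover one worker, convex projections, and errors that are summable or finite in number. They leave open persistent noise and the relation between retained memory and statistical error.

We address both questions for the distributed recursion

$$v_t^i=g_t^i+e_t^i,\qquad u_t^i=C(v_t^i),\qquad e_{t+1}^i=\mathrm{clip}_B(v_t^i-u_t^i),\qquad x_{t+1}=x_t-\frac\eta n\sum_{i=1}^n u_t^i. \tag{1}$$

Here $e_0^i=0$, $C$ is the compressor, and $\mathrm{clip}_B$ is Euclidean projection onto the ball of radius $B$. Each worker draws one gradient per round and stores one vector. The scale of $C$ stays fixed and may be far below the noise level.

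Our main result identifies the attainable average gradient norm as

$$\beta=\frac{\sigma^p}{B^{p-1}}+\alpha B, \tag{2}$$

up to universal constants. The first term is the cost of discarding legitimate large gradients. The second is the cost of retaining corrupted ones. Neither depends on the compressor, so the size of the messages and the statistical accuracy can be chosen separately.

We prove a high-probability upper bound at the level (2), with linear speedup in the leading term. We then prove a matching lower bound for every admissible compressor and every constant step size. Finally, we show that at a fixed clipping threshold the cap improves the exponent of the rate for every $p<2$, even without corruptions.

The difficulty is that the discarded vectors are not small. A large gradient is discarded almost entirely, and a full buffer also discards ordinary noise. We therefore surround the usual virtual iterate by a ball whose radius records how much may still be discarded. A discard moves the center and reduces the radius by at least the same distance. This lets us find a trajectory of inexact gradient descent inside the balls.

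**Scope.** The objective is globally smooth and bounded below. The compressor must satisfy (4), heterogeneity must be below $\rho$, and corruption bursts must be bounded. The law (2) is proved for $B\ge4S$, where $S$ is the size parameter in (4), and for $\beta$ below a universal fraction of the heterogeneity margin. All rates concern the average gradient norm along the trajectory.

## 2 RELATED WORK

**Error feedback.** The mechanism was introduced to gradient compression by Seide et al. (2014). Its standard theory assumes relative contraction (Karimireddy et al., 2019; Stich & Karimireddy, 2020; Berg Thomsen et al., 2026) or uniformly bounded compression error (Sahu et al., 2021). A bounded compressor has neither property. Wang et al. (2026) treat saturating compressors with exact gradients, by sending differences at a shrinking scale. The closest work is Anonymous (2026), from which we take the capped recursion. Its energy inequality relies on the optimality condition of a convex projection, which our compressors need not satisfy.

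**Removing clipping bias.** For finite variance and no memory, Koloskova et al. (2023) obtain the error floor $\min\{\sigma,\sigma^2/c\}$ at threshold $c$. Other recursions remove this floor under further assumptions. DiceSGD assumes bounded gradients and finite variance (Zhang et al., 2024). Clip21 tracks exact gradients (Khirirat et al., 2023), and its double-momentum extension allows sub-Gaussian noise (Islamov et al., 2025). Yu et al. (2026) allow heavy tails when the noise is symmetric. We need none of these assumptions. The Clip21 methods, however, tolerate arbitrary heterogeneity, which (1) cannot.

**Heavy tails without compression.** The optimal sample complexity has order $\epsilon^{-(3p-2)/(p-1)}$ (Zhang et al., 2020; Arjevani et al., 2023; Liu & Zhou, 2025). Clipping at a tuned threshold and normalization attain it with high probability, up to logarithms (Cutkosky & Mehta, 2021; Nguyen et al., 2023; Hübler et al., 2025). Armacki et al. (2026) study the decentralized case. The slower exponent $2p/(p-1)$ appears for plain SGD in Fatkhullin et al. (2025).

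**Proof ingredients.** Virtual iterates and noise truncation are standard in the works above. Quadratic potentials for a backlog come from queueing theory (Kingman, 1962), as does the rate-and-burst model (Cruz, 1991). Finding an orbit near an approximate one is the shadowing idea from dynamical systems (Bowen, 1975).

## 3 SETUP AND DRAINING COMPRESSORS

Let $f=\frac1n\sum_i f_i$ on $\mathbb R^d$, with each $f_i$ differentiable. Assume, for all $x,y,i$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad f(x_0)-f_\star\le\Delta,\qquad \|\nabla f_i(x)-\nabla f(x)\|\le\zeta, \tag{3}$$

where $f_\star=\inf f$. Write $A_t=\|\nabla f(x_t)\|$ and $a_+=\max\{a,0\}$.

For $0<\rho\le S$, call a compressor **$(\rho,S)$-draining** if each input $v$ and its output $u$ satisfy

$$\|u\|\le S,\qquad \|v-u\|\le\max\{\|v\|-\rho,\ S\}. \tag{4}$$

The rule may differ across workers and rounds. It may also be random or adversarial, provided that it does not anticipate future noise. We assume that the **margin** $\gamma=\rho-\zeta$ is positive.

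For bounded $u$, we have $\|v\|-\|v-u\|=\langle u,v\rangle/\|v\|+O(1/\|v\|)$. A bounded map is therefore draining for some parameters exactly when

$$\liminf_{\|v\|\to\infty}\ \langle C(v),v\rangle/\|v\|>0.$$

The following examples have explicit parameters.

- Euclidean clipping at $c$ has $\rho=S=c$.
- Suppose $\|C(v)\|\le R$ and $\langle C(v),v\rangle\ge\rho_0\|v\|-R^2$. Expanding $\|v-C(v)\|^2$ gives (4) for any $0<\rho<\rho_0$, with $S=3R^2/(\rho_0-\rho)$. This covers unscaled signs and rescaling into the ball of any norm. It also covers nearest-point rounding to any compact set whose convex hull contains a ball around zero. Such a set can have as few as $d+1$ points.
- If $\|w-Q(w)\|\le q\|w\|$ for all $w$, with $q<1$, then $Q\circ\mathrm{clip}_c$ has $\rho=(1-q)c$ and $S=2c$.

An uncorrupted gradient is $g_t^i=\nabla f_i(x_t)+\xi_t^i$. Given the history $\mathcal F_t$ before round $t$, the vectors $\xi_t^1,\dots,\xi_t^n$ are independent and satisfy

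$$\mathbb E[\xi_t^i\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_t^i\|^p\mid\mathcal F_t]\le\sigma^p,\qquad 1<p\le2. \tag{5}$$

After seeing the current noise, an adversary may replace gradients by arbitrary vectors. It has **rate** $\alpha\ge0$ and **burst** $b\ge1$: any $m$ consecutive rounds contain at most $\alpha nm+b$ replacements. We write $\beta_0=\sigma^pB^{1-p}$, so that $\beta=\beta_0+\alpha B$.

## 4 A SHARP LAW FOR MEMORY AND ERROR

Throughout, $K=25000$. This constant has not been optimized.

**Theorem 1 (Upper bound).** *Under the assumptions of Section 3, let $4S\le B<\infty$ and $\delta\in(0,1)$, and let $\epsilon>0$ satisfy $K\beta\le\epsilon\le\gamma$. Choose integers*

$$J\ge\frac{128L\Delta}{\epsilon^2}+\log^2\frac2\delta,\qquad k\ge K\left[\frac{bB}{n\epsilon}+\frac S\epsilon+\frac B\gamma\Big(1+\frac\Lambda n\Big)\right],\qquad\text{where }\Lambda=\log\frac{2J}\delta. \tag{6}$$

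*Run (1) with $\eta=1/(Lk)$ for $T=Jk$ rounds. With probability at least $1-\delta$,*

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\epsilon,\qquad \max_{t<T}f(x_t)-f_\star\le4\Delta+\frac{J\epsilon^2+\gamma^2}{L}. \tag{7}$$

The second bound controls the peak loss under persistent disturbances, whatever their magnitudes. Section 5 gives the deterministic part of the proof, and Appendix A completes it.

**Corollary 2 (Rate with a tuned cap).** *Under the assumptions of Section 3, let $b=1$, and let $\epsilon>0$ satisfy $\max\{2K\sigma\alpha^{1-1/p},\,8K\alpha S\}\le\epsilon\le\gamma$. Set $B=\max\{4S,(2K\sigma^p/\epsilon)^{1/(p-1)}\}$. The smallest choices in (6) give (7), with probability at least $1-\delta$, after*

$$T=O_p\!\left(\Big(\frac{L\Delta}{\epsilon^2}+\log^2\frac2\delta\Big)\left[\frac1n\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}+\frac S\epsilon+\frac{B\Lambda}\gamma\right]\right) \tag{8}$$

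*rounds. The implied constant depends only on $p$.*

*Proof.* The choice of $B$ gives $K\beta_0\le\epsilon/2$. The lower bound on $\epsilon$ gives $K\alpha B\le\epsilon/2$. Substitute into (6). □

Fix $\sigma>0$ and the other parameters, take $\alpha=0$, and let $\epsilon\to0$. The first term in the square brackets dominates, so the total number of gradients is

$$nT=O_p\big(L\Delta\,\sigma^{p/(p-1)}\epsilon^{-(3p-2)/(p-1)}\big).$$

In high dimension, this order is necessary even without compression. The lower bound is due to Arjevani et al. (2023) for $p=2$, and to Zhang et al. (2020) and Liu & Zhou (2025) for zero-respecting algorithms and $p\le2$. The compressor and the heterogeneity affect only the lower-order terms of (8). In the leading term, the confidence level enters additively.

The restriction $\epsilon\ge K\beta$ cannot be relaxed by more than a constant factor.

**Theorem 3 (Matching lower bound).** *Fix $n,d,L$, and suppose $4S\le B<\infty$ and $0<\beta\le\rho/4$. Let $f_i(x)=L\|x\|^2/2$ for all $i$, and let $\|\nabla f(x_0)\|=\beta$. There is an oracle satisfying (5), with corruption rate $\alpha$ and burst $1$, such that almost surely*

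$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\ge\frac\beta{256}$$

*for all sufficiently large $T$. This holds for every $\eta>0$ and every $(\rho,S)$-draining compressor, and the threshold on $T$ depends on neither.*

Appendix B contains the proof. When $B\ge4S$ and $0<K\beta\le\gamma$, the two theorems place the worst-case attainable error between $\beta/256$ and $K\beta$. For $\alpha>0$, the terms of $\beta$ balance at $B=\sigma\alpha^{-1/p}$. If that cap lies in the stated range, the error has order $\sigma\alpha^{1-1/p}$, as in robust mean estimation under a $p$th moment bound.

## 5 A PATHWISE SHADOWING THEOREM

This section uses no probability. Assume $4S\le B<\infty$, fix an integer $k\ge6B/\gamma$, and set $\theta=L\eta=1/k$ and $T=Jk$.

### 5.1 Accounting for discarded mass

Put $D=B-S$ and define

$$H(a)=\begin{cases}0,&a\le0,\\ a^2/(2D),&0\le a\le D,\\ a-D/2,&a\ge D,\end{cases}\qquad \phi(e)=H(\|e\|-S),\qquad P(v)=H(\|v\|-\rho-S).$$

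The function $H$ is convex, nondecreasing, and $1$-Lipschitz. Moreover,

$$\nabla P(v)=\mathrm{clip}_D\big(v-\mathrm{clip}_{\rho+S}(v)\big)/D.$$

A convex projection and its residual map are both nonexpansive. Hence $\nabla P$ is $1/D$-Lipschitz and has norm at most one.

Let $\tilde\xi_t^i=\xi_t^i\mathbf 1\{\|\xi_t^i\|\le B\}$. Let $I_t^i=1$ if $\|\xi_t^i\|>B$ or $g_t^i$ is corrupted, and let $I_t^i=0$ otherwise. Set

$$\chi_t^i=\big\langle\nabla P(e_t^i+\nabla f_i(x_t)),\tilde\xi_t^i\big\rangle+\|\tilde\xi_t^i\|^2/B+3BI_t^i. \tag{9}$$

Write $N_t$, $X_t$, $\Phi_t$, and $\ell_t$ for the averages over workers of $\tilde\xi_t^i$, $\chi_t^i$, $\phi(e_t^i)$, and $\|e_t^i\|$, respectively. The virtual iterate is $z_t=x_t-\frac\eta n\sum_ie_t^i$. These definitions give

$$0\le\Phi_t\le\ell_t/2,\qquad \ell_t\le B,\qquad \|x_t-z_t\|\le\eta\ell_t.$$

**Lemma 4 (Discard accounting).** *There are vectors $\bar d_t$ such that*

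$$z_{t+1}=z_t-\eta\big(\nabla f(x_t)+N_t-\bar d_t\big), \tag{10}$$

$$\|\bar d_t\|+\Phi_{t+1}\le\Phi_t-3\theta\ell_t+6\theta S+(A_t-\gamma/2)_++X_t. \tag{11}$$

*Proof.* Fix a worker and a round, drop their indices, and write $e^+$ for the new residual. Define

$$\tilde v=e+\nabla f_i(x)+\tilde\xi,\qquad \tilde d=\tilde v-u-e^+.$$

Let $\bar d_t$ be the average of $\tilde d$ over workers. Then (10) follows from (1).

If $I=0$, then $\tilde v=v$ and $\|\tilde d\|=(\|v-u\|-B)_+$. By the definition of $H$ and (4),

$$\|\tilde d\|+\phi(e^+)=H(\|v-u\|-S)\le P(\tilde v).$$

If $I=1$, we use the two bounds

$$\|\tilde d\|+\phi(e^+)\le\|\tilde v\|+S+B+D/2,\qquad P(\tilde v)\ge\|\tilde v\|-\rho-S-D/2.$$

Their right sides differ by $2B+S+\rho\le3B$. In both cases, smoothness of $P$ and $2D\ge B$ give

$$\|\tilde d\|+\phi(e^+)\le P(\tilde v)+3BI\le P(e+\nabla f_i(x))+\chi.$$

Since $\|\nabla f_i(x)\|\le A+\rho-\gamma$,

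$$P(e+\nabla f_i(x))\le H(\|e\|-S-\gamma/2)+(A-\gamma/2)_+.$$

Finally, convexity of $H$, together with $\|e\|\le B$ and $\gamma\le S$, yields

$$\phi(e)-H(\|e\|-S-\gamma/2)\ge\frac\gamma{2D}(\|e\|-S-\gamma/2)_+\ge3\theta(\|e\|-2S).$$

Combine the last three displays and average over workers. □

The coefficient of $(A_t-\gamma/2)_+$ in (11) is exactly one. The allowance for discarding a large gradient is thus smaller than the gradient by a fixed amount, which is why no gradient bound is needed. The term $-3\theta\ell_t$ will pay for evaluating gradients at $x_t$ instead of $z_t$. Noise then enters only through the averages $N_t$ and $X_t$, which yields the linear speedup.

### 5.2 The shadow trajectory

Divide time into the blocks $\{jk,\dots,(j+1)k-1\}$, for $0\le j<J$. Measure the disturbance in block $j$ by

$$q_j=\frac Sk+\frac1k\max_{1\le m\le k}\max\left\{\Big\|\sum_{t=jk}^{jk+m-1}N_t\Big\|,\ \Big|\sum_{t=jk}^{jk+m-1}X_t\Big|\right\}, \tag{12}$$

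and set $q_{-1}=q_J=0$. For $t$ in block $j$, let $\hat q_t=q_{j-1}+q_j+q_{j+1}$ and $s_t=22\hat q_t$.

**Theorem 5 (Shadowing).** *Under (3), (4), and the parameter choices of this section, every trajectory of (1) admits points $w_0,\dots,w_T$ such that, for $t<T$,*

$$\|w_{t+1}-w_t+\eta\nabla f(w_t)\|\le\eta\big[(\|\nabla f(w_t)\|-\gamma/2)_++s_t\big]. \tag{13}$$

*They also satisfy*

$$L\|w_0-x_0\|\le s_0,\qquad L\|w_t-x_t\|\le\frac\gamma4+s_t,\qquad \sum_{t<T}A_t\le\sum_{t<T}\big(2\|\nabla f(w_t)\|+s_t\big). \tag{14}$$

*Proof.* **Centers and radii.** Let $\bar N_j$ and $\bar X_j$ be the time averages of $N_t$ and $X_t$ over block $j$. On that block, define

$$M_t=\sum_{\tau=jk}^{t-1}(N_\tau-\bar N_j),\qquad \mu_t=\sum_{\tau=jk}^{t-1}(X_\tau-\bar X_j).$$

Both vanish at every multiple of $k$. By (12), $\|\bar N_j\|,|\bar X_j|\le q_j$ and $\|M_t\|,|\mu_t|\le2kq_j$.

Let $o_t$ interpolate linearly between the values $o_{jk}=2k(q_{j-1}+q_j)$, for $0\le j\le J$. On block $j$ we have $2kq_j\le o_t\le2k\hat q_t$ and $o_{t+1}-o_t\le2\hat q_t$. Set

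$$y_t=z_t+\eta M_t,\qquad r_t=\Phi_t-\mu_t+o_t\ge0.$$

Let $\mathcal B_t$ be the closed ball with center $y_t$ and radius $\eta r_t$. For $t<T$,

$$L\|x_t-y_t\|\le\theta\ell_t+2\hat q_t,\qquad \theta r_t\le\theta\ell_t/2+4\hat q_t. \tag{15}$$

**Motion of the balls.** Define $\mathcal T(y)=y-\eta\nabla f(y)$ and

$$\varepsilon_t(y)=(\|\nabla f(y)\|-\gamma/2)_++s_t.$$

Equation (10) gives $y_{t+1}=y_t-\eta(\nabla f(x_t)+\bar N_j-\bar d_t)$. Therefore, by (15),

$$\|y_{t+1}-\mathcal T(y_t)\|/\eta\le\|\bar d_t\|+\theta\ell_t+3\hat q_t.$$

Inequality (11) and $\theta S\le\hat q_t$ give

$$r_{t+1}\le r_t-\|\bar d_t\|-3\theta\ell_t+(A_t-\gamma/2)_++9\hat q_t.$$

When these inequalities are added, the discarded mass cancels. Replacing $A_t$ by $\|\nabla f(y_t)\|$ costs at most $\theta\ell_t+2\hat q_t$. The remaining term $-\theta\ell_t$ is at most $-2\theta r_t+8\hat q_t$, by (15). We obtain

$$\|y_{t+1}-\mathcal T(y_t)\|+\eta r_{t+1}\le(1-2\theta)\eta r_t+\eta\,\varepsilon_t(y_t). \tag{16}$$

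**Backward selection.** Let $\mathcal B_t'$ be the closed ball with center $\mathcal T(y_t)$ and radius $(1-\theta)\eta r_t$. For any $a\in\mathcal B_t'$, the map $w\mapsto a+\eta\nabla f(w)$ is a contraction of $\mathcal B_t$ into itself. Its fixed point satisfies $\mathcal T(w)=a$. Thus $\mathcal B_t'\subseteq\mathcal T(\mathcal B_t)$.

Take $w_T=y_T$. Given $w_{t+1}\in\mathcal B_{t+1}$, choose $w_t\in\mathcal B_t$ so that $\mathcal T(w_t)$ is the projection of $w_{t+1}$ onto $\mathcal B_t'$. By (16),

$$\|w_{t+1}-\mathcal T(w_t)\|\le\eta\big(\varepsilon_t(y_t)-\theta r_t\big)_+\le\eta\,\varepsilon_t(w_t).$$

The last step holds because $\varepsilon_t$ is nonnegative and $L$-Lipschitz. This proves (13).

**Comparison with the iterates.** The identities $y_0=x_0$ and $r_0=2kq_0$ give the first bound in (14). By (15),

$$L\|w_t-x_t\|\le\tfrac32\theta\ell_t+6\hat q_t.$$

Since $\theta\ell_t\le\gamma/6$, the second bound follows. Summing (11), with $\Phi_0=0$, gives $3\theta\sum_t\ell_t\le\sum_t(A_t+7\hat q_t)$. Hence

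$$\sum_tA_t\le\sum_t\|\nabla f(w_t)\|+\frac12\sum_tA_t+\frac{19}2\sum_t\hat q_t.$$

Rearranging proves the third bound. □

The point $w_t$ depends on future noise. This is harmless, because concentration will be applied only to the quantities (12), which do not involve it.

## 6 WHAT IS LOST WITHOUT THE CAP

Theorem 3 shows that a large cap is costly under corruption. Unlimited memory is also costly for unbiased noise with heavy tails.

**Theorem 6 (Uncapped feedback is slower).** *Let $n=d=1$, $C=\mathrm{clip}_c$, and $B=\infty$. Put $a=\min\{c/4,\sqrt{L\Delta}\}$, and let $0<\epsilon\le a/1400$. For every $\eta>0$ and every integer*

$$2\le T\le\Big(\frac{a\sigma}{2400\,\epsilon^2}\Big)^{p/(p-1)},$$

*there is an uncorrupted instance satisfying (3) and (5) on which $\frac1T\sum_{t<T}|f'(x_t)|>\epsilon$ with probability at least $1/4$.*

At a fixed threshold, uncapped feedback therefore needs order $\epsilon^{-2p/(p-1)}$ rounds under the criterion of Theorem 1. This exponent exceeds that of Corollary 2 for every $p<2$. At $p=3/2$, for example, the cap lowers it from $6$ to $5$.

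In the construction, one rare gradient fills the residual. The residual carries the iterate over a ridge and onto a long, shallow slope. Appendix C gives the details.

## 7 DISCUSSION AND LIMITATIONS

In the regime studied here, the cap has the statistical role that the threshold has in ordinary clipping. It determines the bias and the influence of a corrupted gradient. The compressor needs only to drain the buffer faster than heterogeneity fills it.

The law (2) is sharp in order, and the constants in the two bounds are far apart. We do not cover $B<4S$ or errors above the margin. The tuning uses problem parameters. The lower-order terms in (8) are not claimed to be optimal, and $S$ can grow with the dimension, as it does for signs. Theorem 6 uses an instance that depends on $\eta$ and $T$, and it concerns the average iterate rather than the best one.

The results describe the recursion (1). They do not separate it from protocols that accumulate large local batches and transmit each one over many rounds. We report no experiments.

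## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been formally verified.

## A PROOF OF THE UPPER BOUND

Condition (6) implies $k\ge6B/\gamma$, so Theorem 5 applies. We bound its disturbances and then analyze the shadow trajectory.

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $U_m$ be a martingale in a Hilbert space with $U_0=0$. Suppose its increments have norm at most $a$ and their conditional second moments sum to at most $V$. Then, for $r>0$,

$$\Pr\Big\{\max_m\|U_m\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2V+2ar/3}\Big). \tag{17}$$

**One block.** Conditionally on $\mathcal F_t$, assumption (5) gives

$$\|\mathbb E\tilde\xi_t^i\|\le\mathbb E\big[\|\xi_t^i\|\mathbf 1\{\|\xi_t^i\|>B\}\big]\le\beta_0,\qquad \mathbb E\min\{\|\xi_t^i\|,B\}^2\le B\beta_0.$$

Let $\tilde\chi_t^i$ be (9) with $I_t^i$ replaced by $\mathbf 1\{\|\xi_t^i\|>B\}$. Put $Y_t^i=(\tilde\xi_t^i,\tilde\chi_t^i)\in\mathbb R^{d+1}$. This vector depends only on $\mathcal F_t$ and $\xi_t^i$, and $\|Y_t^i\|\le3\min\{\|\xi_t^i\|,B\}$. Its conditional mean has norm at most $6\beta_0$, and its conditional second moment is at most $9B\beta_0$.

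Order the $nk$ centered vectors of block $j$ first by round and then by worker. Conditional independence makes them martingale differences. Let $U_j^*$ be the largest norm of their partial sums.

Apply (17) with $a=6B$, $V=9nkB\beta_0$, and $r=6nk\beta_0+7Bx$, where $x>0$. Since

$$r^2\ge7Bxr\ge x(2V+4Br),$$

we get $\Pr\{U_j^*\ge r\mid\mathcal F_{jk}\}\le2e^{-x}$. Consequently,

$$Z_j=\Big(\frac{U_j^*-6nk\beta_0}{7B}-1\Big)_+\qquad\text{satisfies}\qquad\Pr\{Z_j>x\mid\mathcal F_{jk}\}\le e^{-x}.$$

The difference $\chi_t^i-\tilde\chi_t^i$ lies in $[0,3B]$ and vanishes for uncorrupted gradients. A block contains at most $\alpha nk+b$ corruptions. Using $b\ge1$, we conclude that

$$q_j\le12\beta+\frac Sk+\frac B{nk}(10b+7Z_j). \tag{18}$$

**All blocks.** A union bound gives $\max_jZ_j\le\Lambda$ with probability at least $1-\delta/2$. Integrating the conditional tail gives

$$\mathbb E\Big[e^{\min\{Z_j,\Lambda\}^2/(2\Lambda)}\,\Big|\,\mathcal F_{jk}\Big]\le1+\frac1\Lambda\int_0^\Lambda xe^{-x/2}\,dx\le e^{4/\Lambda}.$$

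Iterate this bound and apply Markov's inequality. With probability at least $1-\delta/2$,

$$\sum_j\min\{Z_j,\Lambda\}^2\le8J+2\Lambda\log(2/\delta)\le12J.$$

The last step uses $\log(2/\delta)\le\sqrt J$ and $\Lambda\le2\sqrt J$.

Suppose both events hold. By (18), (6), and $\epsilon\le\gamma$, the root mean square of the $q_j$ is at most $47\epsilon/K$, and their maximum is at most $22\gamma/K$. Passing from $q_j$ to $s_t$ multiplies each bound by at most $66$. Therefore

$$\frac1T\sum_{t<T}s_t^2\le\frac{\epsilon^2}{64},\qquad \max_{t<T}s_t\le\frac\gamma4. \tag{19}$$

Because $s_t$ is constant on blocks, we also have $s_0^2\le J\epsilon^2/64$.

**Descent of the shadow.** Write $G_t=\|\nabla f(w_t)\|$ and $\psi(G)=G\min\{G,\gamma/4\}$. Since $L\eta\le1$, smoothness gives, for all $w$ and $h$,

$$f(w-\eta h)\le f(w)-\frac\eta2\big(\|\nabla f(w)\|^2-\|h-\nabla f(w)\|^2\big).$$

By (13) and (19), the gradient error at $w_t$ is at most $s_t$ when $G_t\le\gamma/2$. Otherwise it is at most $G_t-\gamma/4$. In both cases,

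$$f(w_{t+1})\le f(w_t)-\frac\eta2\psi(G_t)+\frac\eta2s_t^2. \tag{20}$$

Smoothness and the inequality $\|\nabla f(x)\|^2\le2L(f(x)-f_\star)$ imply

$$f(w)-f_\star\le2(f(x)-f_\star)+L\|w-x\|^2\qquad\text{for all }w,x. \tag{21}$$

Thus $f(w_0)-f_\star\le2\Delta+s_0^2/L$. Summing (20) and using $\eta T=J/L$ gives

$$\frac1T\sum_{t<T}\psi(G_t)\le\frac{4L\Delta}J+\frac{3\epsilon^2}{64}\le\frac{5\epsilon^2}{64}.$$

For $\epsilon\le\gamma$, we have $\psi(G)\ge\epsilon G/4-\epsilon^2/64$. The average of $G_t$ is therefore at most $3\epsilon/8$. By (14) and (19), the average of $A_t$ is at most $3\epsilon/4+\epsilon/8\le\epsilon$.

For the peak loss, partial sums of (20) give

$$f(w_t)-f_\star\le2\Delta+\frac{3J\epsilon^2}{128L}.$$

Also $L\|w_t-x_t\|\le\gamma/2$, by (14) and (19). Applying (21) with the two points exchanged proves the second bound in (7). □

## B PROOF OF THE MATCHING LOWER BOUND

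Write $x_0=\beta\omega/L$ with $\|\omega\|=1$. We construct an oracle for which, at all sufficiently large $t$,

$$\frac{\langle\omega,x_t-x_0\rangle}\eta\ge\frac{\beta t}{64}-2\sum_{\tau<t}A_\tau. \tag{22}$$

This suffices. Suppose $\sum_{\tau<T}A_\tau<\beta T/256$ for some large $T$. Then (22) gives $\langle\omega,x_t\rangle\ge\beta/L$, and hence $A_t\ge\beta$, for all $T/2\le t<T$. The sum is then at least $\beta T/3$, a contradiction.

The left side of (22) is the average over workers of $-\langle\omega,\sum_{\tau<t}u_\tau^i\rangle$. We may therefore treat one worker and drop its index. Its discarded vector is $d_t=v_t-u_t-e_{t+1}$. By (1) and (4),

$$u_t+e_{t+1}-e_t=g_t-d_t,\qquad \|d_t\|\le(\|g_t\|-\rho)_+. \tag{23}$$

**The case $\beta_0\ge\beta/2$.** Use no corruptions. Let $\pi=\beta_0/(32B)\le1/512$, and set $\xi_t=4B(\iota_t-\pi)\omega$. The variables $\iota_t$ are Bernoulli with mean $\pi$, independent across rounds and workers. Then $\mathbb E\|\xi_t\|^p\le2\pi(4B)^p\le\sigma^p$.

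When $\iota_t=1$, the norm bounds on messages and residuals give

$$\langle\omega,u_t+e_{t+1}-e_t\rangle\le S+2B\le9B/4.$$

When $\iota_t=0$, we have $\|d_t\|\le A_t$ by (23), because $4B\pi\le\rho$. The same inner product is then at most $2A_t-4B\pi$.

Sum over time and apply the strong law of large numbers:

$$-\Big\langle\omega,\sum_{\tau<t}u_\tau\Big\rangle\ge B\pi\Big(4(1-\pi)-\frac94\Big)t-o(t)-2\sum_{\tau<t}A_\tau.$$

The coefficient of $t$ exceeds $B\pi\ge\beta/64$. The $o(t)$ term depends only on $B$, $\pi$, and the Bernoulli sequence. This proves (22).

**The case $\alpha B\ge\beta/2$.** Use no noise, and let $m=\lceil1/\alpha\rceil$. Since $\alpha\le\rho/(4B)$, we have $m\le2/\alpha$ and $(m-1)\rho\ge B$.

For $j=0,1,\dots$, corrupt worker $1+(j\bmod n)$ in round $\lfloor jm/n\rfloor$. This schedule has rate at most $\alpha$ and burst $1$. It corrupts each worker once every $m$ rounds.

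At a corruption, choose the gradient so that $v=-(B-S)\omega$. Then $\|v-u\|\le B$, so nothing is discarded. Consider the cycle formed by this round and the next $m-1$ clean rounds. By (23),

$$\sum_{\text{cycle}}u_t=-(B-S)\omega+\sum_{\text{clean}}(\nabla f(x_t)-d_t)-e_{\rm end}.$$

Each clean round satisfies

$$\|d_t\|\le A_t,\qquad \|e_{t+1}\|+\|d_t\|\le\max\{\|e_t\|+A_t-\rho,\ S\}.$$

By induction, after $l$ clean rounds the residual norm plus the sum of discarded norms is at most $\max\{B-l\rho,S\}+\sum A_t$. Both sums range over those $l$ rounds. Taking $l=m-1$ yields

$$-\Big\langle\omega,\sum_{\text{cycle}}u_t\Big\rangle\ge B-2S-2\sum_{\text{cycle}}A_t\ge\frac B2-2\sum_{\text{cycle}}A_t.$$

Incomplete cycles contribute at most $2mS$ in absolute value. Since $B/(2m)\ge\alpha B/4\ge\beta/8$, summing over cycles proves (22). □

## C PROOF OF THE UNCAPPED LOWER BOUND

Take $x_0=0$ and put $h=\eta T\epsilon^2$.

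**Small steps: $h\le\Delta/8$.** Use exact gradients. Let $f'=-2\epsilon$ on $(-\infty,2\epsilon\eta T]$. Beyond this interval, let $f'$ rise to zero with slope $L$ and then stay at zero. The initial gap is $4h+2\epsilon^2/L\le\Delta$. Clipping is inactive, and $|f'(x_t)|=2\epsilon$ for all $t<T$.

**Large steps: $h>\Delta/8$.** Put $W=200h/a\ge25a/L$. Define

$$f'(x)=\begin{cases}0,&x\le0,\\ a,&a/L\le x\le W-2a/L,\\ -4\epsilon,&W\le x\le W+5\epsilon\eta T,\\ 0,&x\ge W+5\epsilon\eta T+a/L,\end{cases}$$

with linear interpolation in the gaps. Then $f'$ is $L$-Lipschitz and $|f'|\le a\le c/4$. The function rises and then falls, and

$$f(+\infty)-f(0)\ge aW-6a^2/L-20h>0.$$

Thus $x_0$ is a global minimizer and (3) holds.

Let $M=6W/\eta=1200T\epsilon^2/a$. Draw independent Bernoulli variables $\iota_t$ with mean $1/T$, and let $\tau$ be the first index with $\iota_\tau=1$. Set $\xi_t=-M(\iota_t-1/T)$ for $t\le\tau$, and $\xi_t=0$ afterward. This noise is conditionally centered. Its conditional $p$th moment is at most $2M^p/T\le\sigma^p$, by the bound on $T$.

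The event $\tau+1\le T/2$ has probability at least $1-e^{-1/3}>1/4$. We work on this event.

Before time $\tau$, the gradient equals $M/T\le c$ and the residual is zero. The virtual iterate $z_t=x_t-\eta e_t$ obeys $z_{t+1}=z_t-\eta g_t$. Hence

$$z_{\tau+1}=\eta M\Big(1-\frac{\tau+1}T\Big)\in[3W,6W],\qquad |e_{\tau+1}|\le(M-c)_+.$$

For $t>\tau$, we have $|e_{t+1}|\le(|e_t|-3c/4)_+$. The residual therefore vanishes within $4M/(3c)\le T/8$ further rounds. During those rounds, $z_t$ moves by at most $4\eta aM/(3c)\le2W$. So at some time $t_1$ with $\tau<t_1\le5T/8$, we have $e_{t_1}=0$ and $x_{t_1}\in[W,8W]$.

From then on, the iterate moves right by $4\epsilon\eta$ per round. Since $7W\le\epsilon\eta T$, it stays in $[W,W+5\epsilon\eta T]$ through time $T$. The average gradient norm is at least $(3/8)\cdot4\epsilon>\epsilon$. □

## D ASSUMPTION BOUNDARIES

- **The heterogeneity threshold cannot be raised.** Take $C=\mathrm{clip}_c$, so that $\rho=c$, and any $\zeta>c$. Let $n=3$, $f_1'(x)=Lx+\zeta$, and $f_2'(x)=f_3'(x)=Lx-\zeta/2$. Start at $Lx_0=(\zeta-c)/2$. The first worker always sends $c$, and the others send $-c/2$. The iterate stays at this nonstationary point for every $\eta$ and every $B\in[0,\infty]$.
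- **Some alignment is necessary.** Let $\omega$ be a unit vector. Suppose $\langle C(v),\omega\rangle\le0$ for all long $v$ in an open cone containing $\omega$. Fix a finite cap and one worker. Take a smooth, lower-bounded objective with gradient $G\omega$ on the half-space $\langle\omega,x-x_0\rangle\ge0$. With exact gradients and $G$ large, every input is long and lies in the cone. The iterates never leave the half-space.
- **Independence across workers.** It is used only for the martingale bound in Appendix A. Theorem 5 holds for arbitrary disturbances.
- **Bounded bursts.** Inequality (18) needs a corruption budget in each block. Theorem 1 makes no claim under a budget imposed only on the whole run.
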